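# Sequential convexification: The price of a schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of a bounded facial disjunctive program can be generated by imposing its $n$ disjunctions one at a time, once each, in any order. We ask what the order and the number of stages cost when only the cuts that are needed are generated. To any two schedules (sequences of disjunctions) we attach the value of a paging problem. We show that this value is the worst-case factor by which the number of cuts grows when the first schedule is replaced by the second, up to a polynomial in the length of the first schedule and the number of terms per disjunction. In this sense, for mixed 0–1 programs with $n$ binary variables, reducing $k+1$ identical passes to $k$ costs a factor $2^{n}$ if the order is kept, and $2^{n/k}$ if the passes may be reordered. We also give a mixed 0–1 program, with $O(n^2)$ constraints and $O(n)$-bit coefficients, whose infeasibility takes exactly $2^n-1$ split cuts to prove. A single pass never needs more. All our lower bounds use continuous variables.

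*Keywords:* Sequential convexification; Facial disjunctive programs; Lift-and-project; Cutting plane proofs; Paging

## 1. Introduction: Convexification with few cuts

Sequential convexification replaces a polytope by the convex hull of those of its points that satisfy one disjunction, and then does the same with the next disjunction. Balas [1, Corollary 5.3.1] proved that if all terms define faces of the initial polytope, a single pass through the disjunctions yields the convex hull of the feasible points. Thus the order does not matter, and there is never a reason to return to a disjunction. He also observed that the intermediate hulls have too many facets, and proposed generating just a few of them at each stage.

Once inequalities are left out, the order may matter and a second visit may pay. This raises the question studied here. *Suppose a few cuts, taken from the disjunctions in a certain sequence, achieve some goal. How many cuts are needed if another sequence is prescribed?*

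Earlier work has dealt with sequential convexification without the facial property [3], and with finite cutting plane algorithms based on it [2, 15]. Dash [8] and Basu, Conforti, Di Summa and Jiang [4] convert branching on 0–1 variables into lift-and-project cuts, by lifting inequalities from faces. Our upper bounds use their device.

On the negative side, fixing the order of the variables can lengthen resolution proofs exponentially [6]. For certain formulas, short cutting plane proofs must have depth far above the number of variables [10, 12, 13]. These results concern particular restrictions, whereas we determine the cost of passing between any two schedules.

Exponential lower bounds on length are known for lift-and-project and split cuts [8, 9], with exponents that are fractional powers of the number of variables, and more recently for Lovász–Schrijver proofs [17]. Bounds close to $2^n$ are known for branching trees [7, 11], in which derived inequalities are not reused. We obtain the exact worst case for mixed programs of polynomial size, with reuse allowed. Our lower bounds borrow the midpoint argument of hiding sets [16] and the idea of bottleneck counting [14], in which each line of a proof accounts for few assignments.

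Section 2 defines the paging value of two schedules and shows that it suffices for converting one into the other. Section 3 shows that it is necessary, on a program that depends only on the first schedule. Section 4 evaluates it for changes of order, of the number of stages, and of the number of passes. Section 5 gives a program on which no schedule, and no other choice of disjunctions on the discrete variables, improves on a single pass.

Throughout, $F_0$ is a polytope and $S=\{1,\dots,n\}$. Disjunction $j\in S$ requires membership in one of the faces $F_{ja}$ of $F_0$, where $a\in Q_j$ and $q_j=|Q_j|\ge2$. For $H\subseteq S$ we write

$$F^j=\bigcup_{a\in Q_j}F_{ja},\qquad F^H=F_0\cap\bigcap_{j\in H}F^j,\qquad q(H)=\prod_{j\in H}q_j .$$

The feasible set is $F=F^S$. The set $Q=\prod_jQ_j$ indexes the terms of the disjunctive normal form, and $\bar q=\max_jq_j$.

A *schedule* is a nonempty word $\omega=(j_1,\dots,j_L)$ over $S$, and a *pass* is a permutation of $S$. A *derivation along* $\omega$ is a sequence $F_0=K_0\supseteq K_1\supseteq\dots\supseteq K_L$. At *stage* $p$, the polytope $K_p$ is obtained from $K_{p-1}$ by adding finitely many inequalities, possibly none, that are valid for $K_{p-1}\cap F^{j_p}$. These are the *cuts*. Every $K_p$ contains $F$.

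We do not require cuts to be facets. In $R^d$, a cut is implied by at most $d+1$ inequalities of any linear description of $\operatorname{conv}(K_{p-1}\cap F^{j_p})$. Drawing cuts only from such a description would therefore multiply our upper bounds by at most $d+1$ and leave our lower bounds intact.

Our examples are *multiple choice programs*. In these, $F_0$ consists of points $(x,y)$ with $y$ continuous and $x$ in

$$X=\Big\{x\ge0\ \Big|\ \sum_{a\in Q_j}x_{ja}=1,\ j\in S\Big\},$$

and $F_{ja}$ is the face $x_{ja}=1$. The vertex of $X$ corresponding to $\sigma\in Q$ is denoted by $\chi^\sigma$. When all $q_j=2$, this is a mixed 0–1 program with $n$ binary variables, and the cuts are lift-and-project cuts.

## 2. Changing the schedule of a derivation

A *merge* of schedules $\omega$ and $\omega'$ is an interleaving of the two words that preserves the order of each. We read it from left to right while maintaining a set $H$ of *held* disjunctions, initially empty.

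- A letter $j$ of $\omega$ is a *request*. It replaces $H$ by $H\cup\{j\}$.
- A letter $j$ of $\omega'$ is a *release*. It replaces $H$ by $H\setminus\{j\}$.

The merge is *admissible* if $H$ is empty at the end. Its *width* is the largest value of $q(H)$ immediately after a release. Let

$$w(\omega,\omega')=\text{the least width of an admissible merge of }\omega\text{ and }\omega'.$$

This is infinite exactly when some letter of $\omega$ is missing from $\omega'$. In the language of paging, $H$ is the cache, $\omega$ lists the pages requested and $\omega'$ the pages evicted.

We start with the lifting step (compare [4, Corollary 3.4]).

**Lemma 2.1.** *Let $K\subseteq F_0$ be a polytope, let $H\subseteq S$ and $j\in S\setminus H$, and let $\alpha$ be an affine function with $\alpha\ge0$ on $K\cap F^{H\cup\{j\}}$. There are $q(H)$ inequalities, valid for $K\cap F^j$, whose addition to $K$ gives a polytope $K'$ with $\alpha\ge0$ on $K'\cap F^H$.*

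**Proof.** For each face $F_{ia}$ choose an affine function $g_{ia}$ that is nonnegative on $F_0$ and vanishes there exactly on $F_{ia}$. For $\rho\in\prod_{i\in H}Q_i$ put $g_\rho=\sum_{i\in H}g_{i\rho_i}$.

At a vertex of any of the polytopes $K\cap F_{ja}$, either $g_\rho>0$, or $g_\rho=0$ and hence $\alpha\ge0$. So $\alpha+\lambda g_\rho\ge0$ is valid for $K\cap F^j$ when $\lambda$ is large. Add this inequality for every $\rho$. At each point of $F^H$ some $g_\rho$ vanishes, which gives the conclusion. □

**Theorem 2.1.** *Let $K_0,\dots,K_L$ be a derivation along $\omega$ with $N$ cuts, and let $w(\omega,\omega')<\infty$. Then some derivation along $\omega'$, with at most $LN\,w(\omega,\omega')$ cuts, ends in a subset of $K_L$.*

**Proof.** Read an admissible merge of least width. We maintain a polytope $K'$, initially $F_0$, such that after $p$ requests

$$K'\cap F^H\subseteq K_p. \tag{1}$$

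A request preserves (1) with no change in $K'$, since $K_p\cap F^{j_{p+1}}\subseteq K_{p+1}$.

A release of $j$ is a stage of the new derivation. If $j\notin H$, we add no cuts. If $j\in H$, we apply Lemma 2.1, with the set $H\setminus\{j\}$, to each of the at most $N$ cuts defining $K_p$. This preserves (1) and takes at most $N\,w(\omega,\omega')$ cuts.

At most $L$ releases remove an element from $H$. At the end $H=\emptyset$ and $p=L$, so (1) reads $K'\subseteq K_L$. □

For the converse we need a way to recognize that $w(\omega,\omega')$ exceeds a given integer $N\ge0$. Give each $j\in S$ a pointer $\varphi_j$, initially at the first position of $j$ in $\omega$, or at $\infty$ if there is none. At any moment let

$$B_j=\{i\in S\mid \varphi_i<\varphi_j\}.$$

**Pointer rule.** Read $\omega'$ one letter per step. At the letter $j$, as long as $\varphi_j<\infty$ and $q(B_j)\le N$, move $\varphi_j$ to the next position of $j$ in $\omega$, or to $\infty$ if there is none.

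**Lemma 2.2.** *All pointers end at $\infty$ if and only if $w(\omega,\omega')\le N$.*

**Proof.** (i) Suppose all pointers end at $\infty$; then $N\ge1$. We build a merge. If a step moves $\varphi_j$, and $p$ is the last position that $\varphi_j$ leaves, place all requests up to $p$ that are not yet placed just before the release of that step.

Every position left by its pointer has then been requested and afterwards released. So, after any step, $i\in H$ implies that position $\varphi_i$ has been requested. In particular the merge is admissible.

If a step places new requests, ending with position $p$, then after its release $H\subseteq\{i\ne j\mid\varphi_i<p\}$. This set was $B_j$ when $\varphi_j$ left $p$, so $q(H)\le N$. If a step places no request, $H$ does not grow. Hence the width is at most $N$.

(ii) Take an admissible merge of width at most $N$. We claim that after each step, with letter $j$ say, $\varphi_j$ exceeds all positions requested before the corresponding release.

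At a first failure, $\varphi_j$ stops at a requested position, so $q(B_j)>N$. For $i\in B_j$, position $\varphi_i$ has also been requested. By the claim for earlier steps, no release of $i$ has followed that request. Thus $B_j\subseteq H$ after the current release, contradicting the bound on the width.

By admissibility, the last release of each letter of $\omega$ follows all its requests. The claim therefore puts all pointers at $\infty$. □

In particular, $w(\omega,\omega')$ can be computed in polynomial time, by binary search on $N$.

## 3. A program that enforces a given schedule

The conversion in Theorem 2.1 simply enumerates the terms of the held disjunctions. We now show that, up to a polynomial factor, nothing better is possible. This remains true if the new derivation uses entirely different inequalities and is only asked to close half of the integrality gap.

Fix $\omega=(j_1,\dots,j_L)$ and put $M=2L$. A *row* is a pair $(r,a)$ with $1\le r\le L$ and $a\in Q_{j_r}$, or the top row $(L+1,0)$. Row $(r,a)$ has a variable $y_{rap}$ for each position $1\le p<r$. Write

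$$Y_{ra}=\sum_{p<r}y_{rap},\qquad z=Y_{L+1,0}.$$

Let $P(\omega)$ be the multiple choice program of maximizing $z$, with $F_0$ defined by $x\in X$, $z\le1$, $\|y\|_\infty\le M$, and

$$y_{rap}\le Y_{pb}+M(1-x_{j_pb})\qquad\text{for all variables }y_{rap}\text{ and all }b\in Q_{j_p}. \tag{2}$$

One may think of $y$ as a flow from later positions to earlier ones. Flow that enters position $p$ must continue through the row chosen by disjunction $j_p$.

**Theorem 3.1.** *The program $P(\omega)$ has value $0$, and its linear relaxation has value $1$.*

(i) *The inequality $z\le0$ can be derived along $\omega$ with at most $\bar qL^2/2$ cuts.*

(ii) *For every schedule $\omega'$, a derivation along $\omega'$ whose last polytope satisfies $z\le\frac12$ has at least $w(\omega,\omega')$ cuts.*

**Proof.** (i) At stage $p$ add the cuts $y_{rap}\le0$ for all rows $(r,a)$ with $r>p$. They are valid by (2), since the earlier cuts give $Y_{pb}\le0$ for every $b$, and disjunction $j_p$ makes some $x_{j_pb}$ equal to $1$. After stage $L$ we have $z\le0$. There is one cut per variable $y_{rap}$, hence at most $L+\bar qL(L-1)/2\le\bar qL^2/2$ cuts. The points $(\chi^\sigma,0)$ are feasible, so the value of $P(\omega)$ is $0$.

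(ii) Put $\varepsilon=1/M$. Say that $\sigma\in Q$ *selects* the top row and the rows $(r,\sigma_{j_r})$. Given positions $L+1=r_0>r_1>\dots>r_k=p$, with $k\ge1$, define a 0–1 vector $v$ in $y$-space as follows. For $h=1,\dots,k$, it has a one in column $r_h$ of the row that $\sigma$ selects at $r_{h-1}$. We call $v$ a *$\sigma$-chain to $p$*. A *test point of type $(\sigma,p)$* is a point

$$u=\big((1-\varepsilon)\chi^\sigma+\varepsilon\chi^{\sigma'},\ cv\big), \tag{3}$$

where $v$ is a $\sigma$-chain to $p$, the assignment $\sigma'$ differs from $\sigma$ exactly in coordinate $j_p$, and $0\le c\le(1-\varepsilon)^{p-1}$.

Test points belong to $F_0$. Since all row sums are nonnegative, only the inequalities (2) for the entries of the chain need checking. Consider the entry in column $r_h$ and a value $b$. If $x_{j_{r_h}b}\le1-\varepsilon$, the right-hand side is at least $1\ge c$. Otherwise $x_{j_{r_h}b}=1$. Then $h<k$ and $\sigma$ selects $(r_h,b)$, so $Y_{r_hb}=c$. Taking $p=1$ and $c=1$ shows that the relaxation has value $1$.

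Now consider a derivation along $\omega'$ with $N<w(\omega,\omega')$ cuts, and run the pointer rule alongside it. Call position $p$ *open* if $p\ge\varphi_{j_p}$. We maintain a set $A\subseteq Q$, initially $Q$, with the following property.

(∗) *The current polytope contains every test point of type $(\sigma,p)$ with $\sigma\in A$ and $p$ open.*

Let the next stage have letter $j$, let $K$ be the polytope before it, and update $\varphi_j$. The test points in (∗) with $j_p\ne j$ lie in $K\cap F^j$, so they satisfy all cuts of this stage. If $\varphi_j=\infty$, there are no others. We may therefore assume $\varphi_j<\infty$, in which case $q(B_j)\ge N+1$.

For a cut $\alpha\ge0$ of this stage, let $E$ be the set of $\sigma\in A$ such that the cut is violated by a test point of type $(\sigma,p)$, with $p$ open and $j_p=j$. We claim that *all members of $E$ agree on $B_j$*.

Suppose that $\sigma,\tau\in E$ and $\sigma_i\ne\tau_i$ for some $i\in B_j$. Let $u$, as in (3), be a violating point for $\sigma$, and let $\bar u$ be one for $\tau$. Let $d$ be the vector in $x$-space with $d_{i\tau_i}=1$, $d_{i\sigma_i}=-1$ and zeros elsewhere. Since $\varphi_i<\varphi_j\le p$, row $(p,\sigma_j)$ has a variable in column $\varphi_i$; let $v'$ be its unit vector. Put

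$$u^1=\Big(\chi^\sigma+\varepsilon d,\ \frac{c}{1-\varepsilon}(v+v')\Big),\qquad u^2=\Big(\chi^{\sigma'},\ -\frac c\varepsilon\,v'\Big).$$

The vector $v+v'$ is a $\sigma$-chain to $\varphi_i$, and $c/(1-\varepsilon)\le(1-\varepsilon)^{\varphi_i-1}$. So $u^1$ is a test point of type $(\sigma,\varphi_i)$. As $\varphi_i$ is open and $i\ne j$, we have $u^1\in K\cap F^j$.

The point $u^2$ is feasible. Its entries $y_{rap}$ lie in $[-M,0]$, and its only possibly nonzero row sum is $Y_{p\sigma_j}\ge-M$. Since $x_{j\sigma_j}=0$ at $u^2$, all right-hand sides in (2) are nonnegative. Thus $u^2\in F\subseteq K\cap F^j$.

It follows that the cut holds at

$$(1-\varepsilon)u^1+\varepsilon u^2=u+\varepsilon(1-\varepsilon)(d,0).$$

Exchanging the roles of $\sigma$ and $\tau$, it also holds at $\bar u-\varepsilon(1-\varepsilon)(d,0)$. Adding gives $\alpha(u)+\alpha(\bar u)\ge0$, a contradiction. This proves the claim.

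Hence $|E|\le|Q|/q(B_j)\le|Q|/(N+1)$. Deleting from $A$ the sets $E$ of all cuts of the stage restores (∗). There are $N$ cuts altogether, so $A$ is nonempty at the end. By Lemma 2.2, some position $p$ is still open. The last polytope therefore contains a test point with

$$z=(1-\varepsilon)^{p-1}\ge1-\frac{L-1}{2L}>\frac12.\qquad\square$$

Together with Theorem 2.1, this answers the question of Section 1.

**Corollary 3.1.1.** *Fix $q_1,\dots,q_n$ and schedules $\omega,\omega'$, with $\omega$ of length $L$ and $w=w(\omega,\omega')<\infty$. Let $C$ be the least number with the following property: for every bounded facial program with these numbers of terms, every derivation along $\omega$ with $N$ cuts can be replaced by one along $\omega'$ that has at most $CN$ cuts and ends in a subset of the same polytope. Then*

$$\frac{2w}{\bar qL^2}\le C\le Lw.$$

## 4. Orders, stages and passes

In this section all $q_j=2$, and we write $w(\omega,\omega')=2^{m(\omega,\omega')}$. The set $H$ can only grow between releases, and it ends empty. So an admissible merge has width at most $2^m$ exactly when $|H|\le m+1$ at all times.

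**Theorem 4.1.** *If $\omega=(1,\dots,n)$ and $\omega'=(\pi_1,\dots,\pi_n)$ is another pass, then*

$$m(\omega,\omega')=\max_t(\pi_t-t).$$

**Proof.** In an admissible merge, the release of $\pi_t$ follows the requests $1,\dots,\pi_t$. After it, $|H|\ge\pi_t-t$. If every request is made as late as possible, then after the $t$th release $|H|=\max_{h\le t}\pi_h-t\le\max_h(\pi_h-h)$. □

Thus the price of moving the first variable to the end of a pass is $w=2$, whereas that of moving the last variable to the front is $w=2^{n-1}$.

Next, suppose that only the number of stages is prescribed.

**Theorem 4.2.** *For an integer $m\ge0$, the least length of a schedule $\omega'$ with $m(\omega,\omega')\le m$ equals the least number of page faults with which an initially empty cache of $m+1$ pages can serve $\omega$.*

**Proof.** Releases that do not change $H$ can be deleted from $\omega'$. An admissible merge with $|H|\le m+1$ throughout is then a paging strategy, followed by emptying the cache, and conversely. Its releases are as numerous as its insertions into $H$, which are the page faults. □

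A shortest such schedule is therefore given by Belady's rule [5]: when room is needed, release the variable whose next request is furthest away.

**Corollary 4.2.1.** *Let $\omega$ consist of $R\ge2$ passes, let $n\le s\le Rn$, and put $b=\lfloor(s-n)/(R-1)\rfloor$. The minimum of $m(\omega,\omega')$ over schedules with at most $s$ stages is $n-b$ or $n-b-1$.*

**Proof.** Hold $n-b$ fixed variables until the end, and release every other variable right after each of its requests. This takes $n+(R-1)b\le s$ releases and has width at most $2^{n-b}$.

Conversely, a cache of size $m+1$ faults $n$ times in the first pass, and at least $n-m-1$ times in each later one. So $s\ge n+(R-1)(n-m-1)$, which gives $m\ge n-b-1$. □

Finally we consider saving a single pass.

**Theorem 4.3.** *Let $n\ge2$ and $k\ge1$, and let $\omega$ consist of $k+1$ copies of $(1,\dots,n)$.*

(i) *If $\omega'$ consists of $k$ copies of $(1,\dots,n)$, then $m(\omega,\omega')=n-1$.*

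(ii) *For a suitable $\omega'$ consisting of $k$ cyclic shifts of $(1,\dots,n)$, we have $m(\omega,\omega')\le\lceil n/k\rceil$.*

(iii) *For every $\omega'$ with at most $kn$ stages, $m(\omega,\omega')\ge\lceil n/k\rceil-1$.*

**Proof.** (i) After a release $|H|\le n-1$, which gives the upper bound. For the lower bound, run the pointer rule with $N=2^{n-1}-1$. By induction, before step $t$ the pointers occupy positions $t,\dots,t+n-1$. The step moves the pointer at $t$ to $t+n$. It stops there, since all $n-1$ other pointers are now behind it. After $kn$ steps the pointers are still finite, and Lemma 2.2 applies.

(ii) Cut $\omega$ into $k$ consecutive segments of lengths $n+m_h$, where $0\le m_h\le\lceil n/k\rceil$ and $\sum_hm_h=n$. In segment $h$, make the first $m_h$ requests without releases. Follow each of the other $n$ requests at once by its release. These releases form a cyclic shift of $(1,\dots,n)$. After each of them $|H|\le m_h$, and after the last $H=\emptyset$.

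(iii) This is Corollary 4.2.1 with $R=k+1$ and $s=kn$. □

For this $\omega$, the mixed 0–1 program $P(\omega)$ is solved in $k+1$ passes by $(k+1)^2n^2$ cuts. Closing half of its gap in $k$ passes takes at least $2^{n-1}$ cuts in the same order, and at least $2^{\lceil n/k\rceil-1}$ cuts in any orders. In particular, two passes with $4n^2$ cuts can achieve what no single pass achieves with fewer than $2^{n-1}$.

## 5. A program for which one pass is exactly optimal

The reason given in [1] for treating disjunctions separately is that the linear program generating a cut has one block per term. Let us accordingly charge $t-1$ for a cut from a disjunction with $t\ge2$ terms. A single cut from the disjunctive normal form then costs $|Q|-1$. We show that one pass never needs to cost more, and that in the worst case nothing costs less.

For a multiple choice program, a *general disjunction* is any family of $t\ge2$ convex sets $C_1,\dots,C_t$ in $x$-space that covers the vertices of $X$. A *refutation* is a finite tree of sets, with $F_0$ at the root and empty sets at the leaves. At an inner node $K$ one chooses a general disjunction and does one of two things, each at cost $t-1$:

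- add one linear inequality valid for all the sets $K\cap\{x\in C_h\}$;
- branch into these $t$ sets.

The cost of the refutation is the sum over its inner nodes. This model includes split cuts, multi-term cuts and branch-and-cut, with any number of stages.

Our example is a flow version of Tseitin's contradictions [18], with a separate copy of each node for each of its values. Add a node $0$, with $Q_0=\{0\}$, $x_{00}=1$, and $\sigma_0=0$ for all $\sigma\in Q$. For $i\in\{0,\dots,n\}$ and $a\in Q_i$, *row* $(i,a)$ now has a variable $y_{iaj}$ for each node $j\ne i$. Put $M=4|Q|+1$. The program $P^*$ is defined by $x\in X$, $\|y\|_\infty\le M$, and

$$\sum_{j\ne i}y_{iaj}=\begin{cases}1,&i=0,\\0,&i\ne0,\end{cases}\qquad\text{for every row }(i,a), \tag{4}$$

$$y_{iaj}+y_{jbi}\le4M(2-x_{ia}-x_{jb})\qquad(i\ne j,\ a\in Q_i,\ b\in Q_j). \tag{5}$$

It is infeasible. At $x=\chi^\sigma$, the entries of the selected rows $(i,\sigma_i)$ sum to $1$ by (4), and to at most $0$ by (5).

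**Theorem 5.1.** (i) *In a bounded facial program, every inequality valid for $F$ can be derived in one pass, in any order, at cost at most $|Q|-1$. This includes $-1\ge0$ when $F=\emptyset$.*

(ii) *Every refutation of $P^*$ costs at least $|Q|-1$.*

Part (i) is essentially the conversion of a complete enumeration tree into cuts [4, 8]. For part (ii) we need two lemmas.

For $\sigma\in Q$, let $Z_\sigma$ be the set of vectors $y$ with $\|y\|_\infty\le1$, all row sums zero, and $y_{i\sigma_ij}+y_{j\sigma_ji}=0$ for all $i\ne j$. It is convex and symmetric about $0$. Let $u_l$ be the unit vector of $y_{00l}$. For each *pair* $e=\{\sigma,\tau\}$ of distinct members of $Q$, fix a coordinate $l(e)$ in which they differ. For $r\ge0$ define

$$T_r(e)=\Big\{\tfrac12(\chi^\sigma+\chi^\tau)\Big\}\times\Big(u_{l(e)}+\tfrac r2(Z_\sigma+Z_\tau)\Big).$$

These sets are nonempty and increase with $r$.

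For $r\le M-1$ they lie in $F_0$. The bounds and (4) are immediate. In (5), if $x_{ia}=x_{jb}=1$, then both $\sigma$ and $\tau$ select the two rows and $l(e)\notin\{i,j\}$, so the left-hand side is zero. Otherwise the right-hand side is at least $2M$.

**Lemma 5.1.** *Let $\lambda,\lambda'$ be probability distributions on pairs, with the same marginals $\mu(\sigma)=\sum_{e\ni\sigma}\lambda_e=\sum_{f\ni\sigma}\lambda'_f$. Then, for $r\ge4$,*

$$\sum_e\lambda_eT_{r-4}(e)\subseteq\sum_f\lambda'_fT_r(f).$$

**Proof.** We first show that for any pairs $e,f$,

$$u_{l(e)}-u_{l(f)}\in\sum_{\sigma\in e}Z_\sigma+\sum_{\sigma\in f}Z_\sigma. \tag{6}$$

Write $e=\{\sigma,\tau\}$, $l=l(e)$ and $l'=l(f)$; we may assume $l\ne l'$. Let $v$ be the unit circulation $0\to l\to l'\to0$, written in the rows selected by $\sigma$. Thus each of the three rows has $+1$ in the column of the next node and $-1$ in that of the previous node. Then $v\in Z_\sigma$, and

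$$v=(u_l-u_{l'})+v'+v'',$$

where $v'$ is supported on row $(l,\sigma_l)$ and $v''$ on row $(l',\sigma_{l'})$. Since $\tau$ does not select the first of these rows, $v'\in Z_\tau$. Some $\pi\in f$ does not select the second, so $v''\in Z_\pi$. This proves (6).

Put $Z=\sum_\sigma\mu(\sigma)Z_\sigma$. Averaging (6) with weights $\lambda_e\lambda'_f$ gives

$$\sum_e\lambda_eu_{l(e)}-\sum_f\lambda'_fu_{l(f)}\in2Z.$$

The two sets in the lemma have the same $x$-part. Their $y$-parts are $\sum_e\lambda_eu_{l(e)}+\frac{r-4}2Z$ and $\sum_f\lambda'_fu_{l(f)}+\frac r2Z$, and the inclusion follows. □

Call $A\subseteq Q$ *$r$-safe* for $K$ if $T_r(e)\subseteq K$ for every pair $e\subseteq A$.

**Lemma 5.2.** *Let $A$ be $r$-safe for $K$, with $r\ge4$. Let $K'$ be obtained from $K$ by one cut from a general disjunction with $t$ terms. Then deleting at most $t-1$ members of $A$ leaves a set that is $(r-4)$-safe for $K'$.*

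**Proof.** Partition $A$ into classes $A_1,\dots,A_t$, possibly empty, with $\chi^\sigma\in C_h$ for $\sigma\in A_h$. Call a pair *internal* if it lies in one class. By convexity of the $C_h$, the cut holds on $T_r(f)$ for every internal pair $f$. Call a pair $e\subseteq A$ *bad* if some point of $T_{r-4}(e)$ violates the cut. We must meet all bad pairs with at most $t-1$ points, and may assume that there is a bad pair.

Represent pairs by their incidence vectors in $R^A$. The convex hull of the bad pairs is disjoint from the cone generated by the internal pairs. Otherwise a probability distribution on bad pairs and one on internal pairs would have the same marginals. By Lemma 5.1, an average of points violating the cut would then be an average of points satisfying it.

Separation gives $g\in R^A$ such that

$$g_\sigma+g_\tau\ge0\ \text{ for internal pairs},\qquad g_\sigma+g_\tau<0\ \text{ for bad pairs}.$$

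Call $\sigma$ negative if $g_\sigma<0$. Each class has at most one negative point, and each bad pair contains a negative point. If there are fewer than $t$ negative points, delete them all.

Otherwise each class has exactly one. Keep a negative point $\sigma$ with the largest value of $g$, and delete the other $t-1$. Any remaining $\tau\ne\sigma$ shares its class with a negative point $\rho$, so $g_\tau\ge-g_\rho\ge-g_\sigma$. Hence $\{\sigma,\tau\}$ is not bad, and no bad pair remains. □

**Proof of Theorem 5.1.** (i) Number the disjunctions in the given order, and let $\alpha\ge0$ be valid for $F$. At stage $j$ apply Lemma 2.1 with $H=\{j+1,\dots,n\}$. By induction $\alpha\ge0$ on $K_j\cap F^H$, and finally on $K_n$. The cost is at most

$$\sum_{j=1}^n(q_j-1)\prod_{i>j}q_i=|Q|-1.$$

(ii) We show by induction on the tree that if $A$ is $4|A|$-safe for a node $K$, then the subtree at $K$ costs at least $|A|-1$. The result follows because $Q$ is $4|Q|$-safe for $F_0$.

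At a leaf $K=\emptyset$, so $|A|\le1$.

At a branching node, partition $A$ as in Lemma 5.2. Each $A_h$ is $4|A_h|$-safe for its child, so the cost is at least $(t-1)+\sum_h(|A_h|-1)=|A|-1$.

At a cutting node there is nothing to prove if $t\ge|A|$. Otherwise Lemma 5.2, with further deletions if needed, gives a set $A'$ of size $|A|-t+1$ that is $(4|A|-4)$-safe for the child. Since $t\ge2$, it is $4|A'|$-safe. The cost is at least $(t-1)+(|A'|-1)=|A|-1$. □

**Corollary 5.1.1.** *For every $n$ there is an infeasible mixed 0–1 program with $n$ binary variables, $O(n^2)$ continuous variables and constraints, and $O(n)$-bit coefficients, for which the least number of split cuts that make the relaxation empty is exactly $2^n-1$. One pass of lift-and-project cuts attains this number, in any order.*

We close with two limitations. The proof of Theorem 5.1(ii) uses up four units of the bound $M$ with every cut, and we do not know whether $P^*$ remains hard when $M$ is polynomial in $n$. Also, both $P(\omega)$ and $P^*$ depend on the freedom of the continuous variables in unselected rows. We do not know whether the same laws hold for pure 0–1 programs of polynomial size.
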